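\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\epsilon}
\newcommand{\tv}{\mathsf{TV}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Th}{\widehat{\mathsf{T}}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\gd}{\mathsf{g}}
\newcommand{\bd}{\mathsf{b}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wb}{\bar w}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\Alg}{\textup{\textsf{SplitFilter}}}
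\newcommand{\LearnSplits}{\textup{\textsc{LearnSplits}}}
\newcommand{\FitEdges}{\textup{\textsc{FitEdges}}}
\newcommand{\LinkBlocks}{\textup{\textsc{LinkBlocks}}}
\newcommand{\Attach}{\textup{\textsc{Attach}}}

\title{SplitFilter: Constant-Factor Agnostic Learning of\\ Tree Ising Models with Unbounded Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn a tree Ising model without external field when the tree is unknown, the data are misspecified or adversarially corrupted, and the entire joint distribution must be accurate. We give a polynomial-time proper learner whose squared Hellinger error is $O(\mathrm{OPT}+\eps)$ plus an arbitrarily small sampling error. Here $\mathrm{OPT}$ is the error of the best tree model and $\eps$ is the fraction of corrupted samples. This is optimal up to a universal constant, and nothing is assumed about degrees or interaction strengths. The main difficulty comes from strong interactions, where the adversary can forge or erase all of the evidence about any given edge. We build on the decomposition behind the Chow-Liu++ algorithm of Boix-Adser\`a, Bresler and Koehler, which was designed for low-order marginals. We show that after a filter that inspects four variables at a time, the splits made by strong edges can be recovered except for a set of total weight $O(\mathrm{OPT}+\eps)$.
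\end{abstract}

\section{Introduction}

Tree-structured graphical models are among the few families of high-dimensional distributions that can be both fitted and queried efficiently. The Chow-Liu algorithm \cite{CL} fits one by a spanning tree computation. When the data come from a tree Ising model, it learns the distribution in total variation from an optimal number of samples, whatever the interaction strengths \cite{DP,BGPV}.

Data seldom follow a tree model exactly. If an $\eps$ fraction of the samples is arbitrary, we would like an error that depends on $\eps$ and not on the number $n$ of variables. Estimators based on exhaustive testing achieve this \cite{Birge}, but take exponential time. Cheng, Diakonikolas, Kane and Stewart \cite{CDKS} gave an efficient algorithm for Bayesian networks with a \emph{known} graph and conditional probabilities bounded away from $0$ and $1$, and left the case of an unknown graph as an open problem. Diakonikolas, Kane, Stewart and Sun \cite{DKSS} handled Ising models on an unknown graph under Dobrushin's high-temperature condition.

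Both results exclude strong interactions. To see the difficulty, suppose that neighbors in the tree disagree with probability $1/\sqrt n$. An adversary who controls $0.1\%$ of the data can then delete every sample in which a given edge is visible, and can plant far more evidence for a false edge. Yet a typical sample has about $\sqrt n$ disagreements, so the edges cannot be ignored. Can one efficiently learn an unknown tree Ising model from corrupted data, with dimension-free error and with no assumption on the interactions?

Boix-Adser\`a, Bresler and Koehler \cite{BBK} met the obstacle of strong edges in a different problem, where only low-order marginals need to be accurate. Their Chow-Liu++ algorithm uses Chow-Liu to cut the tree into strongly correlated blocks, which are provably subtrees of the truth. It discards the Chow-Liu edges inside each block, reconstructs the block as a tree metric with Steiner nodes, and then removes those nodes. We use this plan to answer the question above.

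\subsection{Our Contribution}

We give an algorithm, \Alg, that satisfies an oracle inequality in the Hellinger distance $H$.

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]
Given $\mathrm{poly}(n/\eta)$ samples from an arbitrary distribution $R$ on $\{\pm1\}^n$, of which an $\eps$ fraction are corrupted, {\Alg} returns in polynomial time a tree Ising model $\hat P$ with
\[ H^2(R,\hat P)\le C\Big(\min_Q H^2(R,Q)+\eps+\eta\Big). \]
The minimum is over tree Ising models, and $C$ is a universal constant.
\end{theorem}

The algorithm also recovers the structure to the extent that this is possible. If the edge correlations are bounded away from zero, then its tree displays every split of the true tree, apart from splits of total weight $O(\eps+\eta)$ (Theorem~\ref{thm:splits}). As in \cite{BBK}, all models in this paper have no external field.

\subsection{Techniques and Main Ideas}

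Say that an edge \emph{flips} in a sample if its endpoints disagree. Following \cite{BBK}, we first divide the vertices into blocks within which flips are rare.

\paragraph{Challenge 1: Evidence below the corruption level.}
Pairwise correlations cannot suffice (Section~\ref{sec:fails}), so we must discard suspicious samples. The usual approach is to discard samples that inflate the variance of the sufficient statistics. Here we know neither these statistics nor their variances.

\paragraph{Main Idea 1: A quartet filter.}
Four variables can disagree two against two in three ways. In any tree, at least two of the three require a double flip. So if two of them are too frequent to be double flips, one consists mostly of outliers, and we remove equal mass from both. Removing good samples can make an edge look shorter than it is, which triggers further removals. A potential function shows that this cascade costs only $O(\eps)$ in total.

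\paragraph{Challenge 2: Accumulation over locations and scales.}
The filtered data are tree-like only approximately, and only on quartets. Surviving outliers can still dominate the flips of most true edges, for instance by flipping the center of a star. Also, a loss of $O(\eps)$ at each scale of edge lengths would add up to $O(\eps\log n)$.

\paragraph{Main Idea 2: Splits and matchings.}
We recover splits in place of edges. In a tree metric, a minimum perfect matching of any vertex set consists of edge-disjoint paths. We prove an analogue for the filtered data: a matching that minimizes a slightly convex cost has nearly disjoint disagreement events. By applying this to a random vertex set, we charge all missing and all false splits to the outliers at once, over all scales. The recovered splits form a tree with Steiner nodes, which we remove by a minimum-weight contraction.

\paragraph{Challenge 3: Many weak edges.}
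For low-order marginals, the errors at weak edges are damped along paths \cite{BBK}. For the joint distribution they add up over the whole tree. Correlations far smaller than $\eps$ matter, and so do the exact endpoints of the weak edges.

\paragraph{Main Idea 3: Link first, then vote.}
A second filter uses a variance bound that holds for all trees. After it, Chow-Liu finds which blocks are adjacent. Then each strong edge votes on which of its two sides holds the endpoint of each nearby weak edge. We resolve conflicting votes by a hitting set computation.

\subsection{Related work}

\paragraph{Learning trees.}
Chow-Liu is an agnostic learner in KL divergence \cite{BGPV}; see also \cite{BGJSV}. This gives no dimension-free robustness, because an $\eps$ fraction of outliers can raise the best KL error to order $\eps n$. The analysis in \cite{DP} also classifies edges by strength. The robustness guarantee of \cite{BBK} concerns marginals on a constant number of variables.

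\paragraph{Robust learning.}
Filtering is due to Diakonikolas et al.\ \cite{DKKLMS}, and we use its weighted bounded-variance form (see \cite{SCV}). Searching a restricted family of test directions by semidefinite programming appears in \cite{BDLS}. For Ising models, Prasad et al.\ \cite{PSBR} analyze exponential-time robust estimators, and Lindgren et al.\ \cite{LSSDK} show that very little corruption can preclude exact structure recovery. Binary product distributions correspond to Ising models on a known star. For them, Arulandu et al.\ \cite{ADKL} recently obtained nearly optimal total variation error without any balance condition. Statistical query lower bounds for products \cite{DKS} suggest that no efficient algorithm has a constant-factor guarantee in total variation, which is one reason to work with $H$.

\paragraph{Phylogenetic reconstruction.}
Building a tree from compatible splits goes back to Buneman \cite{Buneman}. We find a split as a gap along a short path and extend it by connectivity. That step follows Daskalakis, Mossel and Roch \cite{DMR}, who assume that all short distances are accurate.

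\subsection{Outline}
Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:fails} shows that pairwise methods fail. Section~\ref{sec:alg} presents the algorithm and derives the theorems from four propositions, which are proved in Sections~\ref{sec:filter}--\ref{sec:attach}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Let $V=\{1,\dots,n\}$ with $n\ge2$. For a finite measure $\mu$ on $\{\pm1\}^V$, we write $\mu(\phi)=\sum_x\mu(x)\phi(x)$, $|\mu|=\mu(1)$ and $\bar\mu=\mu/|\mu|$. We identify events with their indicators. Let $\chi_U=\prod_{u\in U}X_u$, and let $Z_{uv}$ be the event $X_u\ne X_v$. For matrices, $|A|$ and $A\le B$ are entrywise. All constants hidden by $O(\cdot)$ are universal.

Let $H^2(\mu,\mu')=\sum_x(\sqrt{\mu(x)}-\sqrt{\mu'(x)})^2$. Then $H$ is a metric and $H^2(\mu,\mu')\le\|\mu-\mu'\|_1$. For probability measures, $\tv\le H$ and $H^2\le \mathrm{KL}$.

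\begin{fact}\label{fact:hell}
(i) $|(\mu-2\mu')_+|\le 2H^2(\mu,\mu')$. (ii) If $\mu,\mu'$ are probability measures with $H^2(\mu,\mu')\le1/2$, then $(\mu(\phi)-\mu'(\phi))^2\le4H^2(\mu,\mu')(\Var_\mu\phi+\Var_{\mu'}\phi)$.
\end{fact}
\begin{proof}
For (i), use $\mu\le2\mu'+2(\sqrt\mu-\sqrt{\mu'})^2$ pointwise. For (ii), let $y$ be the difference of the means and center $\phi$ at their midpoint. Cauchy--Schwarz gives $y^2\le2H^2(\Var_\mu\phi+\Var_{\mu'}\phi+y^2/2)$.
\end{proof}

\subsection{Tree-structured Ising models}
A \emph{model} $P=(\T,\theta)$ consists of a tree $\T$ on $V$ and parameters $\theta_e\in[-1,1]$, with
\[ P(x)=2^{-n}\prod_{uv\in\T}(1+\theta_{uv}x_ux_v). \]
The edge variables $\chi_e$ are independent with means $\theta_e$. Edge $e$ flips, meaning that $Z_e$ occurs, with probability $p_e=(1-\theta_e)/2$. We write $p(W)=\sum_{e\in W}p_e$. The correlation $\Sigma_{uv}=P(X_uX_v)$ is the product of $\theta_e$ over the path from $u$ to $v$. Negating some of the variables maps models to models; we call this a \emph{sign change}. Subadditivity of $H^2$ over products gives the following.

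\begin{fact}\label{fact:change}
For two models on the same tree, $H^2$ is at most the sum over $e$ of the squared Hellinger distances between the two laws of $\chi_e$. Setting $p_e$ to $0$ contributes at most $2p_e$. Setting $\theta_e$ to $0$ contributes at most $\theta_e^2$.
\end{fact}

\subsection{Agnostic learning}
An \emph{$\eps$-corrupted sample} from $R$ is obtained by drawing $m$ independent points from $R$ and letting an adversary inspect them and replace up to $\eps m$ of them. Let $\nu$ be the resulting empirical measure. Given an accuracy $\eta$, put
\[ \sigma=(\eta/n)^3,\qquad \tau=\sigma^2. \]
Our analysis uses only the following deterministic relation between $\nu$ and a model.

\begin{definition}
The measure $\nu$ is \emph{$\delta$-close} to a model $P$ if there is a probability measure $G$ with $H^2(\nu,G)\le\delta$ and $|G(\chi_U)-P(\chi_U)|\le\tau$ for all $U\subseteq V$.
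\end{definition}

For such $G$, the difference $|G(\phi)-P(\phi)|$ is at most $\tau$ times the sum of the absolute Fourier coefficients of $\phi$. In particular it is at most $\tau$ for any event defined by a system of parity constraints. The next lemma is proved in Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:sample}
Let $m\ge C(n/\eta)^{12}(n\log(n/\eta)+\log(1/\beta))$ for a large constant $C$. With probability at least $1-\beta$, simultaneously for all models $P$, the measure $\nu$ is $O(H^2(R,P)+\eps+\eta)$-close to $P$.
\end{lemma}

Whenever we assume that $\nu$ is $\delta$-close to $P$, we fix such a $G$. We also assume $\eta\le\delta\le\delta_0$, where $\delta_0$ is a sufficiently small universal constant, chosen after all other constants.

\subsection{Splits and Steiner nodes}
A \emph{split} of a set is a partition into two nonempty sides. A pair \emph{crosses} a split if it has one element on each side. Two splits are \emph{compatible} if some side of one is disjoint from some side of the other. In a \emph{labeled tree}, the nodes carry disjoint labels whose union is the set. Nodes with empty label are \emph{Steiner nodes} and must have degree at least three. Each edge \emph{displays} a split, and contracting the edge removes that split.

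\begin{fact}[\cite{Buneman}; see \cite{SS}]\label{fact:splits}
A family of splits is the set of splits displayed by a labeled tree if and only if it is pairwise compatible. The labeled tree is then unique and can be computed in polynomial time.
\end{fact}

We also use the polynomial-time $k$-approximation for minimum-weight hitting set with sets of size at most $k$ \cite{BE}. The case $k=2$ is vertex cover.

\section{Results}\label{sec:results}

\begin{theorem}[Guarantee for \Alg]\label{thm:main}
There is a universal constant $C$ such that the following holds. Let $R$ be any distribution on $\{\pm1\}^n$ and let $\eta,\beta\in(0,1/2)$. Given $\eta$ and an $\eps$-corrupted sample from $R$ of size $m\ge C(n/\eta)^{12}(n\log(n/\eta)+\log(1/\beta))$, {\Alg} runs in time $\mathrm{poly}(m)$. With probability at least $1-\beta$, it returns a model $\hat P=(\Th,\hat\theta)$ with
\[ H^2(R,\hat P)\le C\Big(\min_{\text{models }Q}H^2(R,Q)+\eps+\eta\Big). \]
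In particular, if $R$ is a model then $\tv(R,\hat P)=O(\sqrt{\eps+\eta})$.
\end{theorem}

The algorithm is told neither $\eps$ nor the minimum. Running time counts arithmetic operations, and our semidefinite programs need only be solved to within a factor of two.

The Hellinger bound is optimal up to $C$. No proper learner can beat the first term. For the second, take $n=2$. The models with flip probabilities $0$ and $\eps/2$ satisfy $H^2\ge\eps/2$, and with high probability the adversary can erase all flips.

\begin{theorem}[Recovery of splits]\label{thm:splits}
In Theorem~\ref{thm:main}, suppose that $R=(\T,\theta)$ is a model with $|\theta_e|\ge\gamma$ for all $e$, and that $\eps+\eta\le\gamma^2/C$. With probability at least $1-\beta$, the sum of $(1-|\theta_e|)/2$ over the edges of $\T$ whose splits are not displayed by $\Th$ is $O((\eps+\eta)/\gamma^2)$.
\end{theorem}

Making those edges deterministic shows that $R$ is within total variation $O((\eps+\eta)/\gamma^2)$ of a model on $\Th$. So in a fresh sample, the edge variables of $\Th$ follow a corrupted product distribution, to which the nearly optimal learner of \cite{ADKL} applies.

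\section{Pairwise Methods Fail with Corruptions}\label{sec:fails}

\begin{proposition}
Fix $0<\eps\le1/10$ and let $n$ be large.
\begin{enumerate}
\item[(i)] There are models $P,P'$ with $\tv(P,P')\ge0.9$, and a distribution $R$ with $\tv(R,P)\le\eps$ that has the same pairwise marginals as $P'$.
\item[(ii)] There are a model $P$ with all $p_e=\eps/4$ and a distribution $R$ with $\tv(R,P)\le\eps$, such that every model $Q$ on the Chow-Liu tree of $R$ has $\tv(P,Q)\ge1/5$.
\end{enumerate}
\end{proposition}

Here the Chow-Liu tree is a maximum spanning tree for the absolute correlations. Part (i) rules out any method that reads only the correlations.

\begin{proof}
(i) Let $P_t$ have parameter $t$ on a fixed maximum matching and $0$ elsewhere. Take $P=P_0$, $P'=P_\eps$ and $R=(1-\eps)P_0+\eps P_1$. The law of large numbers separates $P$ from $P'$.

(ii) Let $P$ be a star with leaves $1,\dots,k$, where $k=n-1$. Under a distribution $N$, the center is an independent uniform sign, and the sequence of leaves starts with a uniform sign and changes sign at one uniformly random position. Put $R=(1-\eps)P+\eps N$ and $p=\eps/4$. Leaves $i,j$ disagree with probability $2p(1-p)(1-\eps)+\eps|i-j|/(k-1)$. A leaf and the center disagree with probability $p(1-\eps)+\eps/2$. So consecutive leaves are the most correlated pairs, and the Chow-Liu tree contains the path $1,\dots,k$.

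If $\tv(P,Q)<1/5$, then $Q(Z_{1k})\le1/4$, so the parameters of $Q$ on this path have product at least $1/2$. The likeliest value of $(X_iX_{i+1})_{i<k}$ then has $Q$-probability at least $1/2$. Its $P$-probability is at most $2(1-p)^k$, a contradiction.
\end{proof}

\section{Algorithm}\label{sec:alg}

\subsection{Overview}
We fix the unoptimized constants
\[ K=2^{14},\qquad \alpha=2^{-13},\qquad \rho=2^{-32},\qquad p_0=2^{-41}. \]
Each subroutine of Algorithm~\ref{alg:main} starts afresh from the unfiltered measure $\nu$. If some step cannot be carried out, we return an arbitrary model.

\begin{algorithm}[h]\DontPrintSemicolon
Delete from the Chow-Liu tree of $\nu$ the edges with $|\nu(X_uX_v)|<1-2p_0$. Call the components \emph{blocks}. Change signs so that the remaining edges have $\nu(X_uX_v)>0$.\;
$\F\gets\LearnSplits(\nu)$ \tcp*{a spanning tree of each block}
$\theta_\F\gets\FitEdges(\nu,\F)$\;
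$(L,\vartheta)\gets\LinkBlocks(\nu,\F)$ \tcp*{rough edges between blocks}
$\Th\gets\Attach(\nu,\F,\theta_\F,L,\vartheta)$ \tcp*{correct their endpoints}
Return $\Th$ with the parameters $\FitEdges(\nu,\Th)$, undoing the sign changes.\;
\caption{$\Alg(\nu,\eta)$}\label{alg:main}
\end{algorithm}

\subsection{The Chow-Liu partition}
Call an edge of a model \emph{strong} if it lies inside a block, and \emph{weak} otherwise. The following is the first part of the structural lemma of \cite{BBK}, with a threshold near $1$.

\begin{lemma}\label{lem:blocks}
If $\nu$ is $\delta$-close to $P=(\T,\theta)$, then each block induces a subtree of $\T$. Strong edges have $p_e\le2p_0$, and weak edges have $|\theta_e|\le1-p_0$.
\end{lemma}
\begin{proof}
Let $t=1-2p_0$ and $\xi=2\sqrt\delta+\tau\le p_0/2$. Then $|\nu(X_uX_v)-\Sigma_{uv}|\le\xi$. The blocks are the components of the graph of pairs with $|\nu(X_uX_v)|\ge t$, so weak edges have $|\theta_e|\le t+\xi$.

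Let $uv$ be a pair in this graph and let $y$ lie on its $\T$-path. One of $|\Sigma_{uy}|,|\Sigma_{yv}|$ is at least $\sqrt{t-\xi}\ge t+\xi$, so $y$ is in the same block. Hence blocks induce subtrees. Every strong edge lies on such a path, so it has $|\theta_e|\ge t-\xi$. Finally, within a block the sign of $\Sigma_{uv}$ has the form $s_us_v$. It is positive on the retained Chow-Liu edges, and hence on all pairs.
\end{proof}

\subsection{The four subroutines}
In each proposition below we assume that $\nu$ is $\delta$-close to $P=(\T,\theta)$. All subroutines run in polynomial time. A strong edge $e$ displays a split of its block, which we denote by $S_e$.

\begin{proposition}\label{prop:fit}
If $\F\subseteq\T$, then $\FitEdges(\nu,\F)$ returns laws for the variables $\chi_e$, $e\in\F$, whose squared Hellinger distances from their laws under $P$ sum to $O(\delta)$.
\end{proposition}

\begin{proposition}\label{prop:strong}
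{\LearnSplits} returns a forest $\F$ consisting of a spanning tree of each block. The strong edges $e\in\T$ for which $\F$ does not display $S_e$ have total flip probability $O(\delta)$.
\end{proposition}

\begin{proposition}\label{prop:link}
Suppose that $\F$ is the set of strong edges of $\T$. Then {\LinkBlocks} returns a set $L$ of \emph{links} such that $\F\cup L$ is a spanning tree, and a number $\vartheta_{f'}\in[-1,1]$ for each $f'\in L$. Say that a weak edge $f$ and a link $f'$ are \emph{matched} if they join the same two blocks, $|\Sigma_{f'}|\ge|\theta_f|/2>0$, and $|\vartheta_{f'}-\Sigma_{f'}|\le|\theta_f|/4$. Then
\[ \sum_{f\text{ unmatched}}\theta_f^2+\sum_{f'\text{ unmatched}}\vartheta_{f'}^2=O(\delta). \]
\end{proposition}

We call $(\F,\theta_\F,L,\vartheta)$ a \emph{sketch} of $P$ if the strong edges of $P$ are $\F$, with parameters $\theta_\F$, and there is a bijection $f\mapsto f'$ from the weak edges to $L$ such that:
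\begin{itemize}
\item $f$ and $f'$ join the same two blocks, and in each block their endpoints have correlation at least $1/3$;
\item $\theta_f$ lies between $\frac45\vartheta_{f'}$ and $4\vartheta_{f'}$.
\end{itemize}

\begin{proposition}\label{prop:attach}
Given a sketch of $P$, {\Attach} returns a tree $\Th$ that carries a model $P'$ with $H^2(P,P')=O(\delta)$. Suppose also that all weak edges have $|\theta_f|\ge\gamma$ and that $\delta/\gamma^2$ is below a small constant. Then the edges of $\T$ whose splits of $V$ are not displayed by $\Th$ are strong and have total flip probability $O(\delta/\gamma^2)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P_0$ attain the minimum and put $\Delta=H^2(R,P_0)+\eps+\eta$. Since $H^2\le2$, we may assume that $\Delta$ is below a small constant. Condition on the event of Lemma~\ref{lem:sample}. We change the model four times, each time by $O(\Delta)$ in $H^2$. So $\nu$ stays $O(\Delta)$-close to the current model, and the propositions apply to it.

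Obtain $P_1$ from $P_0$ by setting $p_e=0$ on the strong edges lost in Proposition~\ref{prop:strong}. In each block, take the tree of $P_0$ and the tree of $\F$, and contract the edges whose splits they do not share. By Fact~\ref{fact:splits} the two results are the same labeled tree. Under $P_1$ the variables within a label are almost surely equal. So $P_1$ is a model whose strong edges are $\F$ and whose weak edges are those of $P_0$.

Apply Propositions~\ref{prop:fit} and~\ref{prop:link} to $P_1$. Set $\theta_f=0$ on the unmatched weak edges. Replace these edges by the unmatched links, which again gives a tree, and change the parameters of those links from $0$ to $\vartheta$. Replace the parameters on $\F$ by $\theta_\F$. By Fact~\ref{fact:change}, the resulting model $P_2$ has $H^2(P_1,P_2)=O(\Delta)$.

For matched $f,f'$ we have $\vartheta_{f'}/\theta_f\in[1/4,5/4]$. Their corresponding endpoints have correlation at least $1/2$ under $P_1$, and hence at least $1/3$ under $P_2$. An unmatched link corresponds to itself. So $(\F,\theta_\F,L,\vartheta)$ is a sketch of $P_2$.

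By Proposition~\ref{prop:attach}, $\Th$ carries a model $P_3$ with $H^2(P_2,P_3)=O(\Delta)$. By Proposition~\ref{prop:fit} and Fact~\ref{fact:change}, $H^2(P_3,\hat P)=O(\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:splits}]
Take $P_0=R$ above. The tree of $P_1$ displays the splits of $\T$ with the same parameters, except for edges of total flip probability $O(\Delta)$. No weak edge is unmatched, since each has $\theta_f^2\ge\gamma^2$. So $P_1$ and $P_2$ have the same tree. By Proposition~\ref{prop:attach}, the further splits lost by $\Th$ have total flip probability $O(\Delta/\gamma^2)$ under $P_2$. The same bound holds under $P_1$, by Proposition~\ref{prop:fit} and the inequality $p\le2q+2(\sqrt p-\sqrt q)^2$.
\end{proof}

\section{Filtering: handling rare events}\label{sec:filter}

From now on $\nu$ is $\delta$-close to $P=(\T,\theta)$. A \emph{filter} starts from $w=\nu$. In each step it chooses a \emph{score} $\psi\ge0$ with $w(\psi)>0$ and replaces $w$ by $(1-\psi/\max_{\operatorname{supp}w}\psi)\,w$. The support shrinks each time, so there are at most $m$ steps.

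\subsection{The filter lemma}
Fix a set $\cA$ of edges of $\T$ with $p_e\le2/3$. The analysis will give up on a subset $W\subseteq\cA$ and count every sample that flips an edge of $W$ as an outlier. Let $G_W$ be the unnormalized restriction of $G$ to the event that no edge of $W$ flips. Divide $w$ into a good and a bad part,
\[ \gd_W=\min(w,2G_W),\qquad \bd_W=w-\gd_W. \]
Call $(w,W)$ \emph{balanced} if
\[ |w|\ge1-18\delta,\quad |\bd_W|\le3\delta,\quad p(W)\le80\delta,\quad\text{and}\quad \gd_W(Z_e)\ge p_e/32\ \text{ for all }e\in\cA\setminus W. \]
Call $\psi$ \emph{safe} for $w$ if $\gd_W(\psi)\le\frac34w(\psi)$ whenever $(w,W)$ is balanced.

\begin{lemma}\label{lem:filter}
If all scores are safe, then for every $w$ reached there is a $W$ such that $(w,W)$ is balanced. In particular $H^2(\wb,G)=O(\delta)$.
\end{lemma}
\begin{proof}
Let $r=1-|w|$, and let $\Psi(w)$ be the minimum of $|\bd_W|-p(W)/32$ over $W\subseteq\cA$ with $p(W)\le1$. We show by induction that $\Psi(w)\le2\delta-r/4$. Initially this holds by Fact~\ref{fact:hell}(i), with $W=\emptyset$.

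Assume the bound for $w$, and let $W$ attain the minimum. The event that some edge of $W$ flips has $P$-probability at least $p(W)/2$. By Fact~\ref{fact:hell}(i) its $w$-mass is at least $p(W)/4-2\delta-r$, and all of this mass belongs to $\bd_W$. Hence $p(W)\le4|\bd_W|+4r+8\delta$. Substituting into $|\bd_W|-p(W)/32\le2\delta-r/4$ gives $7|\bd_W|+r\le18\delta$, and so $p(W)\le80\delta$.

For $e\in\cA\setminus W$ we thus have $p(W\cup\{e\})\le1$. Minimality gives $\gd_W(Z_e)=|\bd_{W\cup\{e\}}|-|\bd_W|\ge p_e/32$. So $(w,W)$ is balanced.

The next step replaces $w$ by $(1-c\psi)w$ for some $c>0$. Pointwise, $((1-c\psi)w-2G_W)_+\le(1-c\psi)\bd_W$. So $|\bd_W|$ drops by at least $c\,\bd_W(\psi)\ge c\,w(\psi)/4$, while $r$ grows by $c\,w(\psi)$. This completes the induction.
\end{proof}

\begin{lemma}\label{lem:var}
Let $\phi$ be vector-valued and let $\psi=\|\phi-\wb(\phi)\|^2$. If $(w,W)$ is balanced and $\wb(\psi)\ge16\,G_W(\|\phi-c\|^2)$ for some vector $c$, then $\gd_W(\psi)\le\frac34w(\psi)$.
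\end{lemma}
\begin{proof}
Translate so that $\wb(\phi)=0$. Then $\gd_W(\phi)=-\bd_W(\phi)$. By the bias-variance decomposition under $\gd_W$ and Cauchy--Schwarz,
\[ \gd_W(\psi)\le\gd_W(\|\phi-c\|^2)+\frac{\|\bd_W(\phi)\|^2}{|\gd_W|}\le\frac{\wb(\psi)}8+\frac{|\bd_W|}{|\gd_W|}\,w(\psi)\le\frac34w(\psi).\qedhere \]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fit}}
{\FitEdges} changes signs so that $\nu(Z_e)\le1/2$ for all $e\in\F$. Then $p_e\le2/3$, and we take $\cA=\F$. Write $q_e=\wb(Z_e)$. While some $\phi=\sum_ey_eZ_e$ has $\Var_{\wb}\phi>512\sum_ey_e^2(q_e+\sigma)$, it filters with the score $(\phi-\wb(\phi))^2$. Finding $y$ is an eigenvalue computation. It returns the final flip probabilities $q_e$.

Suppose that $(w,W)$ is balanced, and let $c=\sum_{e\notin W}y_ep_e$. On the support of $G_W$ we have $\phi-c=\sum_{e\notin W}y_e(Z_e-p_e)$. Therefore
\[ G_W((\phi-c)^2)\le\sum_{e\notin W}y_e^2p_e+\tau\|y\|_1^2\le32\sum_ey_e^2(q_e+\sigma). \]
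So the scores are safe by Lemma~\ref{lem:var}.

At termination put $y_e=(q_e-p_e)/(q_e+p_e+\sigma)$ and $s=\sum_ey_e(q_e-p_e)=\wb(\phi)-P(\phi)$. Then $\Var_{\wb}\phi\le512s$ and $\Var_G\phi\le s$. Fact~\ref{fact:hell}(ii) gives $s\le n\tau+O(\sqrt{\delta s})$, so $s=O(\delta)$. Since $p_e\le2/3$, the squared Hellinger distance at $e$ is at most $6(q_e-p_e)^2/(q_e+p_e)$. These terms sum to at most $6(2s+n\sigma)=O(\delta)$. \qed

\section{Split reconstruction: handling strong edges}\label{sec:strong}

This section proves Proposition~\ref{prop:strong}. {\LearnSplits} filters the data, lists candidate splits, and assembles them into a tree.

Here $\cA$ is the set of strong edges, and a \emph{pair} means two vertices of the same block. The \emph{length} of a pair is $\ell(a,b)=w(Z_{ab})$, which satisfies the triangle inequality. Let $D(a,b)$ be the sum of $p_e$ over the $\T$-path from $a$ to $b$, and let $D_W(a,b)$ be the same sum with $W$ omitted. The \emph{pattern} $[ac|bd]$ is the event $X_a=X_c\ne X_b=X_d$.

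\subsection{The quartet filter}

\begin{claim}\label{cl:basic}
Let $(w,W)$ be balanced.
\begin{enumerate}
\item[(i)] $\ell(a,b)\le D(a,b)+p_0$. If $\ell(a,b)\le10\rho$, then $D(a,b)\le2\ell(a,b)+p_0$.
\item[(ii)] Let $e\notin W$ belong to a set $J$ of strong edges with $p(J)\le1/128$. The event that $e$ is the only edge of $J$ to flip has $w$-mass at least $p_e/64-4\tau$. Consequently $D_W(a,b)\le64\ell(a,b)+256n\tau$ whenever $\ell(a,b)\le10\rho$.
\item[(iii)] Let $ab$ and $cd$ be pairs of length at most $10\rho$. If no edge of $\T$ separates $\{a,c\}$ from $\{b,d\}$, then $\gd_W[ac|bd]\le\frac12(K\ell(a,b)\ell(c,d)+\sigma)$.
\end{enumerate}
\end{claim}
\begin{proof}
(i) We have $|\ell(a,b)-P(Z_{ab})|=O(\sqrt\delta)$ and $(1-e^{-2D(a,b)})/2\le P(Z_{ab})\le D(a,b)$.

(ii) We have $\gd_W(Z_e)\ge p_e/32$. The event that both $e$ and another edge of $J$ flip has $2G$-mass at most $2(p_e/128+2\tau)$. Subtracting gives the first statement. For the second, let $J$ be the path from $a$ to $b$, which is short enough by (i), and sum over $e\in J\setminus W$.

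(iii) On the pattern, the paths $ab$ and $cd$ each contain a flipped edge. These two edges can be chosen distinct. Otherwise the paths share an edge that is the only flipped edge of their union, and that edge separates $\{a,c\}$ from $\{b,d\}$. Hence $G_W[ac|bd]\le D_W(a,b)D_W(c,d)+\tau$. By (ii), twice this is at most $2^{13}\ell(a,b)\ell(c,d)+O(n\tau)$, and the last term is at most $\sigma/2$.
\end{proof}

By (i), strong edges have length at most $3p_0$. For four vertices of one block, call the pattern $[ac|bd]$ \emph{heavy} if
\[ w[ac|bd]>K\min\{\ell(a,b)\ell(c,d),\ \ell(a,d)\ell(b,c)\}+\sigma. \]
The filter applies the following two rules for as long as it can.
\begin{enumerate}
\item[(R1)] Let $ab,cd$ be pairs of length at most $\rho$ that are \emph{distant}: they lie in different blocks, or $\ell(a,c)\ge5\rho$. If $[ac|bd]$ or $[ad|bc]$ has mass above $K\ell(a,b)\ell(c,d)+\sigma$, use its indicator as the score.
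\item[(R2)] Let four vertices of a block have mutual distances at most $10\rho$. If two of their three patterns, $E$ and $E'$, are heavy, use the score $\mathbf 1_E/w(E)+\mathbf 1_{E'}/w(E')$.
\end{enumerate}

Both rules are safe. In (R1) the two $\T$-paths share no edge. Otherwise $D(a,c)\le D(a,b)+D(c,d)$, and Claim~\ref{cl:basic}(i) would give $\ell(a,c)\le4\rho+3p_0<5\rho$. So Claim~\ref{cl:basic}(iii) applies. In (R2), the splits of $\T$ are compatible, so at least one of $E,E'$ is not induced by an edge. For that pattern $\gd_W$ has at most half of the mass. Hence $\gd_W(\psi)\le3/2=\frac34w(\psi)$.

For the rest of the section, $w$ is the final measure and $(w,W)$ is balanced.

\subsection{Matchings}
For a set $J$ of pairs, let $\partial J$ be the set of vertices of odd degree in $J$. Let $\Lambda(U)$ be the least total length of a set $J$ with $\partial J=U$. By the triangle inequality, it is attained by a perfect matching of $U$.

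\begin{lemma}[Nearly disjoint matching]\label{lem:match}
If $\Lambda(U)\le32p_0$, then $U$ has a perfect matching $M$ of length $\lambda\le2\Lambda(U)$ such that for every measure $\mu\le w$,
\[ \sum_{f\in M}\mu(Z_f)\le\mu(\chi_U=-1)+4K\lambda^2+n^2\sigma. \]
\end{lemma}
\begin{proof}
Choose $M$ to minimize $\sum_{f\in M}(\ell(f)+2K\ell(f)^2)$. Then $\lambda\le\Lambda(U)+2K\Lambda(U)^2\le2\Lambda(U)\le\rho$. Let $ab,cd\in M$ be distinct and put $\pi=\ell(a,b)\ell(c,d)$. We claim that both $[ac|bd]$ and $[ad|bc]$ have $w$-mass at most $2K\pi+2\sigma$.

For distant pairs this holds because (R1) does not apply. Otherwise all six distances are at most $7\rho$, and by symmetry it suffices to treat $[ac|bd]$. We may assume that this pattern is heavy. Since (R2) does not apply, $w[ab|cd]\le K\pi'+\sigma$, where $\pi'=\ell(a,c)\ell(b,d)$. Put $s=\ell(a,b)+\ell(c,d)$ and $s'=\ell(a,c)+\ell(b,d)$. Checking the possible values of the four variables shows that
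\[ s'-s=2\big(w[ab|cd]-w[ac|bd]\big). \]
Replacing $ab,cd$ by $ac,bd$ does not lower the cost of $M$. With $\xi=1+2K(s+s')\in[1,2]$, this says that $\xi(s'-s)-4K(\pi'-\pi)\ge0$. Therefore
\[ w[ac|bd]\le\xi\,w[ac|bd]\le\xi\,w[ab|cd]-2K\pi'+2K\pi\le2K\pi+2\sigma, \]
as claimed. It follows that $w(Z_{ab}\cap Z_{cd})\le4K\pi+4\sigma$.

Let $Y=\sum_{f\in M}Z_f$. Then $Y\le\mathbf 1[Y=1]+Y(Y-1)$, and $Y=1$ implies $\chi_U=-1$. Integrating against $\mu$ proves the lemma.
\end{proof}

One pair may cross many splits, and we can charge it only once. The next lemma shows that this loses only a constant factor.

\begin{lemma}[Random parity]\label{lem:parity}
Let $S_1,\dots,S_k$ be splits of blocks, with weights $t_i\ge0$. Let $f_1,\dots,f_k$ be pairs such that $f_i$ crosses $S_i$ and no $f_j$ with $j<i$ does. There is $J\subseteq\{f_1,\dots,f_k\}$ such that every perfect matching $M$ of $\partial J$ satisfies
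\[ \sum_{f\in M}\max\{t_i: f\text{ crosses }S_i\}\ge\frac14\sum_it_i, \]
where an empty maximum is $0$.
\end{lemma}
\begin{proof}
For $r>0$ let $I_r=\{i:t_i\ge r\}$. The splits $S_i$ with $i\in I_r$ cut the blocks into \emph{atoms}. The pairs $f_i$ with $i\in I_r$ form a forest on the atoms, because a cycle with largest index $i$ would cross $S_i$ exactly once. So at least $|I_r|$ atoms have some $f_i$ leaving them.

Choose $J$ uniformly at random, and let $o(r)$ be the number of atoms that contain an odd number of points of $\partial J$. Then $\mathbb E\,o(r)\ge|I_r|/2$, so some $J$ has $\int_0^\infty o(r)\,dr\ge\frac12\sum_it_i$. Each odd atom has a pair of $M$ leaving it. Hence at least $o(r)/2$ pairs of $M$ cross a split of weight at least $r$. Now integrate over $r$.
\end{proof}

Order all pairs by length, breaking ties in a fixed way. For a split $S$ of a block, let $f(S)$ be the first pair that crosses it, and call $t(S)=\ell(f(S))$ the \emph{width} of $S$. Outliers may stretch most of the true edges, but they cannot widen many of the true splits.

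\begin{lemma}\label{lem:narrow}
The set $B$ of strong edges with $t(S_e)>32p_e$ has $p(B)\le3\delta$.
\end{lemma}
\begin{proof}
We first show that every set $J$ of strong edges with $p(J)\le4p_0$ satisfies
\begin{equation}\label{eq:join}
\Lambda(\partial J)\le4p(J)+10\delta.
\end{equation}
We use induction on $|J|$. Adding an edge increases $\Lambda$ by at most $3p_0$, so the inductive hypothesis gives $\Lambda(\partial J)\le32p_0$. Apply Lemma~\ref{lem:match} with $\mu=w$. Since $\chi_{\partial J}=\prod_{e\in J}\chi_e$, Fact~\ref{fact:hell}(i) gives $w(\chi_{\partial J}=-1)\le2(p(J)+\tau)+2\delta$. Also $4K\lambda\le1/2$. Thus $\lambda\le4p(J)+4\tau+4\delta+2n^2\sigma$, which proves \eqref{eq:join}.

Choose $B'\subseteq B$ with $p(B')\le4p_0$ such that $B'=B$ or $p(B')\ge2p_0$. The edge $e$ is the only strong edge that crosses $S_e$. So Lemma~\ref{lem:parity} applies to the edges of $B'$ and their splits, weighted by width. A pair is at least as long as the width of any split it crosses. Hence for some $J\subseteq B'$,
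\[ 32p(B')\le\sum_{e\in B'}t(S_e)\le4\Lambda(\partial J)\le16p(B')+40\delta. \]
So $p(B')\le3\delta<2p_0$, and $B'=B$.
\end{proof}

\subsection{Candidate splits}
Let $ab$ be a pair, with $a<b$, whose length $t$ lies in $[\eta^2/n,\,3p_0]$. Let $N$ be the set of vertices $z$ of its block with $\ell(a,z)\le\rho$. For $z\in N$ put $A_z=Z_{ab}\cap Z_{az}$, and define the \emph{position} of $z$ by
\[ h(z)=w(A_z)=\tfrac12\big(\ell(a,b)+\ell(a,z)-\ell(b,z)\big)\in[0,t]. \]
In a tree metric this is the point at which $z$ branches off the path from $a$ to $b$. Note that $A_{z'}\setminus A_z=[az|bz']$. Since (R2) does not apply, the events $A_z$ are nearly nested:
\begin{equation}\label{eq:nested}
\min\{w(A_{z'}\setminus A_z),\,w(A_z\setminus A_{z'})\}\le2K\rho t+\sigma\le\alpha t/10\qquad(z,z'\in N).
\end{equation}
(If two of $a,b,z,z'$ coincide, one of the two differences is empty.)

Call a pair \emph{short} if its length is at most $\rho/8=64p_0$. Strong edges are short, so short pairs connect each block. Claim~\ref{cl:basic}(i) also gives the following:
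\begin{equation}\label{eq:local}
\text{if $ab$ crosses $S_e$, then every short pair crossing $S_e$ lies in $N$.}
\end{equation}
Indeed, such a pair $cd$ has $D(a,c),D(a,d)\le D(a,b)+D(c,d)\le\rho/4+8p_0$.

\begin{definition}
A split $S$ of a block is a \emph{candidate} if the following hold for $ab=f(S)$ and $t=t(S)$.
\begin{enumerate}
\item[(C1)] $\eta^2/n\le t\le3p_0$.
\item[(C2)] $h(z')-h(z)\ge\alpha t$ for all $z\in N$ on the side of $a$ and all $z'\in N$ on the side of $b$.
\item[(C3)] Each side is connected by short pairs, and every short pair crossing $S$ lies in $N$.
\end{enumerate}
A candidate is \emph{true} if it equals $S_e$ for a strong edge $e$, and \emph{false} otherwise.
\end{definition}

A candidate is determined by $ab$ and a gap of size at least $\alpha t$ between consecutive positions. Its sides are the components left in the graph of short pairs after deleting the pairs in $N$ that straddle the gap. So each pair is $f(S)$ for at most $1/\alpha$ candidates, and all candidates can be listed in polynomial time.

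\begin{lemma}\label{lem:true}
Outside a set of strong edges of total flip probability $O(\delta)$, every $S_e$ is a candidate with $t(S_e)\ge p_e/128$.
\end{lemma}
\begin{proof}
Exclude $W$, the set $B$ of Lemma~\ref{lem:narrow}, and the edges with $p_e<\eta/n$. For any other strong edge $e$, let $ab=f(S_e)$ and $t=t(S_e)$. Then $t\le\ell(e)\le3p_0$. Claim~\ref{cl:basic}(ii) gives $t\ge p_e/64-4n\tau\ge p_e/128$. This proves (C1), and (C3) follows from \eqref{eq:local}.

For (C2), apply Claim~\ref{cl:basic}(ii) to the subtree spanned by $a,b,z,z'$, whose total flip probability is at most $5\rho$. If only $e$ flips in it, then $[az|bz']$ occurs. So $w(A_{z'}\setminus A_z)\ge p_e/128\ge2\alpha t$. By \eqref{eq:nested}, $w(A_z\setminus A_{z'})\le\alpha t/10$. The difference of these two masses is $h(z')-h(z)$.
\end{proof}

\begin{lemma}\label{lem:false}
The false candidates have total width $O(\delta)$.
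\end{lemma}
\begin{proof}
Let $S$ be a false candidate, with $ab=f(S)$ and $t=t(S)$. We first show that
\begin{equation}\label{eq:charge}
\bd_W(Z_{cd})\ge\alpha t/2\quad\text{for every short pair $cd$ crossing $S$.}
\end{equation}
Project $N$ onto the $\T$-path from $a$ to $b$. Let $z$ have the last projection among the vertices on the side of $a$. Let $z'$ have the first projection among those on the side of $b$. If $z$ projected strictly before $z'$, then an edge $e$ between the projections would have $S_e=S$ on $N$. By (C3) and \eqref{eq:local}, the same short pairs would cross $S$ and $S_e$. Since short pairs connect the block, this would force $S=S_e$. Hence no edge separates $\{a,z\}$ from $\{b,z'\}$, and Claim~\ref{cl:basic}(iii) gives $\gd_W[az|bz']\le\alpha t/10$.

Let $c$ be on the side of $a$. By (C3), $c,d\in N$. Consider the event $E=(A_{z'}\cap A_d)\setminus(A_z\cup A_c)$. It is contained in both $[az|bz']$ and $Z_{cd}$. By \eqref{eq:nested},
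\[ w(A_{z'}\cap A_d)\ge\min\{h(z'),h(d)\}-\alpha t/10,\qquad w(A_z\cup A_c)\le\max\{h(z),h(c)\}+\alpha t/10. \]
So $w(E)\ge0.8\,\alpha t$ by (C2), and $\bd_W(E)\ge0.7\,\alpha t$. This proves \eqref{eq:charge}.

Keep one false candidate for each value of $f(S)$. This retains at least an $\alpha$ fraction of the total width. Choose a subfamily of total width $s\le32p_0$ that either contains all the kept candidates or has $s\ge29p_0$. Ordered by their pairs $f(S)$, its members satisfy the hypothesis of Lemma~\ref{lem:parity}. Let $J$ be the resulting set, so that $\Lambda(\partial J)\le s$. The matching $M$ of $\partial J$ given by Lemma~\ref{lem:match} has length at most $2s$, so its pairs are short. By \eqref{eq:charge} and the two lemmas,
\[ \frac\alpha2\cdot\frac s4\le\sum_{f\in M}\bd_W(Z_f)\le3\delta+16Ks^2+n^2\sigma. \]
Since $16Ks\le\alpha/16$, we get $s=O(\delta)$. In particular $s<29p_0$, so the subfamily contains all the kept candidates.
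\end{proof}

\subsection{Desteinerization: proof of Proposition~\ref{prop:strong}}
Weight the candidates by width, and join two candidates of a block if they are incompatible. The false candidates form a vertex cover of this graph. {\LearnSplits} deletes a $2$-approximate minimum vertex cover, which has weight $O(\delta)$ by Lemma~\ref{lem:false}. In each block it builds the labeled tree of the remaining candidates.

It then contracts a minimum-weight set of edges whose contraction leaves no Steiner node. This set is a minimum spanning tree of the graph obtained by identifying all nodes with nonempty labels. Contracting the false splits would be feasible: by Fact~\ref{fact:splits}, the result is a contraction of the true subtree and so has no empty label. Hence the contracted weight, over all blocks, is $O(\delta)$.

Finally, it puts an arbitrary spanning tree on each label and joins adjacent labels by an arbitrary pair. The resulting forest $\F$ displays all surviving candidates. We discarded total width $O(\delta)$, so Lemma~\ref{lem:true} completes the proof. \qed

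\section{Linking the blocks: handling weak edges, step 1}\label{sec:link}

This section proves Proposition~\ref{prop:link}. Let $\Phi=X\otimes X$ and $\Sh=\wb(XX^\top)$. {\LinkBlocks} considers the semidefinite program
\begin{equation}\label{eq:sdp}
\max\ \langle A,\Cov_{\wb}\Phi\rangle\quad\text{subject to}\quad A,A'\succeq0,\quad |A|\le A',\quad \langle A',|\Sh|\otimes|\Sh|\rangle\le1.
\end{equation}
It either finds a feasible point of value above $100$ and filters with the score $\|A^{1/2}(\Phi-\wb(\Phi))\|^2$, or certifies that the optimum is at most $200$ and stops. Then it lets $L$ be a maximum spanning tree for the weights $|\Sh|$ with the blocks contracted, and sets $\vartheta_{f'}=\Sh_{f'}$.

This procedure commutes with sign changes. So in the analysis we negate whole blocks to make all $\theta_e\ge0$. We take $\cA=\emptyset$.

\subsection{A variance bound valid for every tree}
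Any four vertices, not necessarily distinct, have a pairing whose two paths are edge-disjoint. The fourth moment $P(X_aX_bX_cX_d)$ is the product of correlations for this pairing, and this is the largest of the three such products. Two consequences follow. Fourth moments under $P$ are nonnegative and at most those of the Gaussian $\mathcal N(0,\Sigma)$, which is a special case of \cite{Newman}. Also,
\begin{equation}\label{eq:cov}
0\le\Cov_P(X_uX_v,X_{u'}X_{v'})\le\Sigma_{uu'}\Sigma_{vv'}+\Sigma_{uv'}\Sigma_{vu'}.
\end{equation}

\begin{claim}\label{cl:sdp}
If $(w,\emptyset)$ is balanced and $(A,A')$ is feasible in \eqref{eq:sdp}, then $G(\|A^{1/2}(\Phi-P(\Phi))\|^2)\le5$.
\end{claim}
\begin{proof}
Let $a=\langle A',\Sigma\otimes\Sigma\rangle$. The entries of $A'$ sum to at most $n^2\tr A'\le n^2a$. The polynomial $Y(x,y)=(x\otimes y)^\top A'(x\otimes y)$ is nonnegative and has mean $a$ under $P\otimes P$.

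Its coefficients are nonnegative, so its second moment is at most its second moment under independent Gaussians $x,y\sim\mathcal N(0,\Sigma)$. Now $Y$ is a sum of squares of bilinear forms, and each Gaussian bilinear form $\zeta$ has $\mathbb E\zeta^4\le9(\mathbb E\zeta^2)^2$. By Minkowski's inequality, $(P\otimes P)(Y^2)\le9a^2$.

Under $G\otimes G$, then, $Y$ has mean at least $0.9a$ and second moment at most $10a^2$. Since $\tv(\wb\otimes\wb,G\otimes G)=O(\sqrt\delta)$ and $Y\ge0$, Cauchy--Schwarz gives $(\wb\otimes\wb)(Y)\ge a/2$. But $(\wb\otimes\wb)(Y)=\langle A',\Sh\otimes\Sh\rangle\le1$. Hence $a\le2$.

Let $\Pi$ swap the two tensor factors. It commutes with $\Sigma\otimes\Sigma$, so $(\Sigma\otimes\Sigma)\Pi\preceq\Sigma\otimes\Sigma$. By \eqref{eq:cov},
\[ \langle A,\Cov_P\Phi\rangle\le\langle A',(\Sigma\otimes\Sigma)(I+\Pi)\rangle\le2a\le4. \]
Passing from $P$ to $G$ adds at most $8n^2\tau\le1$.
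\end{proof}

By Lemma~\ref{lem:var} the scores are safe. Let $w$ be the final measure and put $\Xi=|\Sh-\Sigma|$. For an $n\times n$ matrix $B$ let $\|B\|_\Sigma=\|\Sigma^{1/2}B\Sigma^{1/2}\|_F$. Then $\|B_1\Sigma B_2\|_\Sigma\le\|B_1\|_\Sigma\|B_2\|_\Sigma$. For $B\ge0$ we have $\|B\|_\Sigma\ge\|B\|_F$, so the suprema below are finite.

\begin{lemma}\label{lem:kappa}
The supremum $\kappa$ of $\langle B,\Xi\rangle/\|B\|_\Sigma$ over nonzero $B\ge0$ is $O(\sqrt\delta)$.
\end{lemma}
\begin{proof}
Let $B\ge0$, and obtain $\tilde B$ from $B$ by inserting the signs of $\Sh-\Sigma$. After scaling, the rank-one matrices formed from $\tilde B$ and $B$ are a feasible pair $(A,A')$. Apply Fact~\ref{fact:hell}(ii) to $X^\top\tilde BX$, using the stopping condition and Claim~\ref{cl:sdp}. Since $|\Sh|\le\Sigma+\Xi$, this gives
\begin{equation}\label{eq:self}
\langle B,\Xi\rangle^2\le O(\delta)\,\tr\big(B^\top(\Sigma+\Xi)B(\Sigma+\Xi)\big).
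\end{equation}
The error $\tau n\|B\|_F$ from replacing $G$ by $P$ is absorbed in the right side.

Expand the trace. The term without $\Xi$ is $\|B\|_\Sigma^2$. The two mixed terms are $\langle B\Sigma B^\top,\Xi\rangle$ and $\langle B^\top\Sigma B,\Xi\rangle$, and each is at most $\kappa\|B\|_\Sigma^2$. For the last term, let $\omega$ be the supremum of $\tr(B_1\Xi B_2\Xi)$ over $B_1,B_2\ge0$ with $\|B_i\|_\Sigma\le1$. For such matrices,
\[ \tr(B_1\Xi B_2\Xi)^2\le\kappa^2\|B_1\Xi B_2\|_\Sigma^2=\kappa^2\tr\big((B_1^\top\Sigma B_1)\Xi(B_2\Sigma B_2^\top)\Xi\big)\le\kappa^2\omega. \]
So $\omega\le\kappa^2$. Now \eqref{eq:self} yields $\kappa\le O(\sqrt\delta)(1+\kappa)$, and the lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:link}}
Let $\cM$ be the unmatched weak edges and $\cM'$ the unmatched links. Contract the blocks and the matched links. Both $\cM$ and $\cM'$ are spanning trees of the resulting multigraph, and $\cM'$ is a maximum one for $|\Sh|$. For a set $J$ of vertex pairs, let $\|\cdot\|_J$ be the Euclidean norm of the entries of a matrix on $J$. Put $s=\|\Sigma\|_{\cM}$ and $y=\kappa(1+s/p_0)$.

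We claim that $\|\Xi\|_J\le y$ for every spanning tree $J$ of the multigraph. Let $\Sigma^*$ be the correlation matrix of the model $(\cM,\theta)$ on the contracted nodes. Root this tree, and let the matrix $\Theta$ have entry $\theta_f$ at (child, parent) for each $f\in\cM$. Then $\Sigma^*\le(\sum_{k\ge0}\Theta^k)(\sum_{k\ge0}\Theta^k)^\top$ entrywise, and $\|\Theta^k\|_F\le s(1-p_0)^{k-1}$ for $k\ge1$. So $\Sigma^*$ has operator norm at most $(1+s/p_0)^2$.

Orient the pairs $u_iv_i\in J$ so that the $u_i$ lie in distinct contracted nodes $[u_i]$. Let $B$ have entry $B_i=\Xi_{u_iv_i}$ at $(u_i,v_i)$ and zeros elsewhere. Then
\[ \|B\|_\Sigma^2=\sum_{i,j}B_iB_j\Sigma_{u_iu_j}\Sigma_{v_iv_j}\le\sum_{i,j}B_iB_j\Sigma^*_{[u_i][u_j]}\le(1+s/p_0)^2\|\Xi\|_J^2. \]
Since $\|\Xi\|_J^2=\langle B,\Xi\rangle\le\kappa\|B\|_\Sigma$, the claim follows.

A maximum spanning tree stays maximum when the weights are squared. So $\|\Sh\|_{\cM'}\ge\|\Sh\|_{\cM}$, and hence $\|\Sigma\|_{\cM'}\ge s-2y$.

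In the other direction, the bijective exchange property of spanning trees \cite{Brualdi} gives a bijection $f\mapsto f'$ from $\cM$ to $\cM'$ such that $f$ lies on the $\T$-path between the ends of $f'$. If that path contains a second weak edge, then $\Sigma_{f'}\le(1-p_0)\theta_f$. Otherwise $f$ and $f'$ join the same blocks. As they are unmatched, either $\Sigma_{f'}\le\theta_f/2$ or $\Sigma_{f'}\le\theta_f\le4\Xi_{f'}$. In all cases $\Sigma_{f'}\le(1-p_0)\theta_f+4\Xi_{f'}$. So $\|\Sigma\|_{\cM'}\le(1-p_0)s+4y$.

The two bounds give $p_0s\le6\kappa(1+s/p_0)$. By Lemma~\ref{lem:kappa}, $s=O(\sqrt\delta)$. Finally $\|\Sh\|_{\cM'}\le s+5y=O(\sqrt\delta)$. \qed

\section{Voting on endpoints: handling weak edges, step 2}\label{sec:attach}

This section proves Proposition~\ref{prop:attach}. {\Attach} first negates whole blocks so that all $\vartheta_{f'}\ge0$. Then all $\theta_e\ge0$.

\subsection{The votes}
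A \emph{half-edge} $j$ is a weak edge $f$ together with one of its two blocks. Let $a_j$ be the unknown endpoint of $f$ in that block. Let $y_j$ be the endpoint of $f'$ in that block, let $z_j$ be the other endpoint of $f'$, and put $\vartheta_j=\vartheta_{f'}$. The vertices of the block that have correlation at least $1/3$ with $y_j$ span a known subtree $\F_j$, which contains $a_j$. For each edge $e=uv$ of $\F_j$ define
\[ Y_{ej}=\tfrac12(X_u-X_v)X_{z_j}=Z_eX_uX_{z_j}. \]
If $a_j$ is on the side of $u$, then
\begin{equation}\label{eq:signal}
P(Y_{ej})=p_e\Sigma_{uz_j}\ge p_e\cdot\tfrac19\cdot\theta_f\cdot\tfrac13\ge p_e\vartheta_j/40.
\end{equation}
Otherwise the same bound holds for $-P(Y_{ej})$.

Each $Y_{ej}$ is $Z_e\chi_f$ times a product of strong edge variables. By independence, $|P(Y_{ej}Y_{e'j'})|$ is at most the known quantity
\[ \Gamma_{ej,e'j'}=\begin{cases}p_e&e=e'\\ p_ep_{e'}&e\ne e'\end{cases}\ \times\ \begin{cases}1&j,j'\text{ belong to the same weak edge}\\16\vartheta_j\vartheta_{j'}&\text{otherwise.}\end{cases} \]
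Let $\Gamma^+$ be $\Gamma$ with $\tau$ added to every entry. {\Attach} maximizes $\langle A,\Cov_{\wb}Y\rangle$ over $A\succeq0$ with $\langle|A|,\Gamma^+\rangle\le1$. As before, it filters with $\|A^{1/2}(Y-\wb(Y))\|^2$ at a point of value above $100$, until the optimum is certified to be at most $200$. Every feasible $A$ has $G(Y^\top AY)\le1$, so the scores are safe by Lemma~\ref{lem:var}, with $\cA=\emptyset$. At termination, Fact~\ref{fact:hell}(ii) gives
\begin{equation}\label{eq:votes}
\langle c,\wb(Y)-G(Y)\rangle^2\le O(\delta)\,|c|^\top\Gamma^+|c|\qquad\text{for every vector }c.
\end{equation}

The \emph{vote} $(e,j)$ selects the component of $\F_j-e$ that contains $u$ if $\wb(Y_{ej})\ge0$, and the other component otherwise. It is \emph{wrong} if the selected component misses $a_j$. We consider three kinds of \emph{items}: a strong edge $e$ of cost $p_e$, a half-edge $j$ of cost $\vartheta_j^2$, and a vote $(e,j)$ of cost $p_e\vartheta_j^2$. A set of items \emph{covers} the vote $(e,j)$ if it contains $e$, $j$ or $(e,j)$.

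\begin{lemma}\label{lem:cover}
Some set of items of cost $O(\delta)$ covers all wrong votes.
\end{lemma}
\begin{proof}
Form a network with an arc of capacity $p_e$ from the source to each $e$, an arc of capacity $p_e\vartheta_j^2$ from $e$ to $j$ for each wrong vote, and an arc of capacity $\vartheta_j^2$ from each $j$ to the sink. The arcs of a cut cover all wrong votes. By the max-flow min-cut theorem and scaling, it suffices to show that every flow of value $s\le1$ has $s=O(\delta)$.

Write the flow from $e$ to $j$ as $x_{ej}p_e\vartheta_j^2$, with $x_{ej}=0$ where there is no flow. Then $x_{ej}\le1$, $\sum_jx_{ej}\vartheta_j^2\le1$ and $\sum_ex_{ej}p_e\le1$. Let $c_{ej}=\pm x_{ej}\vartheta_j$, with the sign of $\wb(Y_{ej})-P(Y_{ej})$. By \eqref{eq:signal}, $\langle c,\wb(Y)-P(Y)\rangle\ge s/40$.

Split $|c|^\top\Gamma|c|$ according to the four cases in the definition of $\Gamma$. Since a weak edge has two half-edges,
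\[ |c|^\top\Gamma|c|\le s+16\sum_ep_e\Big(\sum_jx_{ej}\vartheta_j^2\Big)^2+2\sum_j\vartheta_j^2\Big(\sum_ex_{ej}p_e\Big)^2+16s^2\le35s. \]
Also $\|c\|_1\le2n^2$. So \eqref{eq:votes} gives $s/40\le2n^2\tau+O\big(\sqrt{\delta(s+n^4\tau)}\big)$, and $s=O(\delta)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:attach}}
Two votes $(e,j)$ and $(e',j)$ \emph{conflict} if their selected components are disjoint. One of the two is then wrong. Covering at least one vote of every conflict is a hitting set problem with sets of five items. {\Attach} computes a $5$-approximation, which costs $O(\delta)$ by Lemma~\ref{lem:cover}.

For each $j$, the uncovered votes select pairwise intersecting subtrees of $\F_j$. By the Helly property of subtrees, they have a common vertex $\hat a_j\in\F_j$. The output $\Th$ consists of $\F$ and, for each weak edge with half-edges $j,j'$, the edge $\hat a_j\hat a_{j'}$.

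Let $\cC$ be the union of the computed item set and the set from Lemma~\ref{lem:cover}. Let $\pi_j$ be the path from $a_j$ to $\hat a_j$ in $\F_j$. For $e\in\pi_j$, the vote $(e,j)$ misses $a_j$ or $\hat a_j$, so $\cC$ covers it.

Obtain $Q$ from $P$ by setting $p_e=0$ for each strong edge in $\cC$, and $\theta_f=0$ for each weak edge with a half-edge in $\cC$. By Fact~\ref{fact:change}, $H^2(P,Q)=O(\delta)$. Let $P'$ be the model on $\Th$ with the parameters of $Q$, which we denote by $\theta^Q$. The edge of $\Th$ that replaces $f$ has edge variable $\chi_f\zeta_f$, where $\zeta_f$ is the product of the edge variables on $\pi_j\cup\pi_{j'}$. Under $Q$, $\zeta_f$ is independent of $\chi_f$. Using $\theta_f\le\min\{4\vartheta_j,1-p_0\}$, we get
\[ \mathrm{KL}(Q\,\|\,P')=\sum_fQ(\zeta_f=-1)\,\theta_f^Q\log\frac{1+\theta_f^Q}{1-\theta_f^Q}\le\frac{32}{p_0}\sum_{j\notin\cC}\ \sum_{e\in\pi_j\setminus\cC}p_e\vartheta_j^2. \]
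Every vote in the last sum is itself an item of $\cC$. So the sum is $O(\delta)$, and $H^2(P,P')=O(\delta)$.

For the second statement, every half-edge costs at least $\gamma^2/16$, so $\cC$ contains none. Each edge $e\in\bigcup_j\pi_j$ therefore accounts for a cost of at least $p_e\gamma^2/16$ in $\cC$. Hence $p(\bigcup_j\pi_j)=O(\delta/\gamma^2)$. Moving the endpoints along the paths $\pi_j$ preserves the split of every other edge. \qed

\section{Discussion}

Tree Ising models can be learned agnostically in polynomial time, to within a constant factor in Hellinger distance, with no condition on the tree or its interactions. Our constant and our sample size are both very large. We do not know whether the same guarantee is efficiently attainable from nearly linearly many samples.

In total variation, our bound for general models is $O(\sqrt\eps)$. Strong edges cause only linear structural error, so nearly linear error overall would call for sharper versions of Sections~\ref{sec:link} and~\ref{sec:attach}. Finally, our proofs rely on the independence of edge flips. They do not cover external fields or larger alphabets.

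\appendix
\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

Let $\nu_0$ be the empirical measure before corruption, and put $\tau'=\tau/4$. Consider the net of models whose parameters are integer multiples of $\tau'/n$. It has at most $(3n^2/\tau')^n$ members, and every model $P$ is within total variation $\tau'$ of a member $Q$.

For $Q$ in the net, let $r=\min(Q/R,2)$ on the support of $R$, and put $G_0=r\nu_0+(Q-2R)_+$. Then $\mathbb E\,G_0=Q$ and $\mathbb E\,\nu_0((1-\sqrt r)^2)\le H^2(R,Q)$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$, for all $Q$ in the net and all $U\subseteq V$,
\[ |G_0(\chi_U)-Q(\chi_U)|\le\tau'\quad\text{and}\quad \nu_0((1-\sqrt r)^2)\le H^2(R,Q)+\tau'. \]

Let $G=G_0/|G_0|$. The case $U=\emptyset$ gives $\|G-G_0\|_1\le\tau'$, so $|G(\chi_U)-P(\chi_U)|\le4\tau'=\tau$. In the sequence $\nu,\ \nu_0,\ r\nu_0,\ G_0,\ G$, the consecutive squared Hellinger distances are at most $2\eps$, $H^2(R,Q)+\tau'$, $2H^2(R,Q)$ and $\tau'$. The third bound is Fact~\ref{fact:hell}(i). Since $H^2(R,Q)\le2H^2(R,P)+4\tau'$ and $\tau\le\eta$, the triangle inequality completes the proof. \qed

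\end{document}
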